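# Optimal Time–Accuracy Trade-offs for Lipschitz Constant Estimation of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** LipSDP and its chordal decomposition bound the Lipschitz constant of a neural network using only the weights and the slope range of the activation. The best bound obtainable from this information is a maximum over all activation patterns, and LipSDP can exceed it by a factor exponential in the depth. We determine, for every fixed width $w$, what it costs to remove this loss. We give a sound estimate that is within a factor $1+\varepsilon$ of the best bound and is computed in time $\varepsilon^{-(w-2)/2-\alpha}$ times a polynomial in the network size, for any $\alpha>0$. Our main result is that the exponent $(w-2)/2$ is optimal for every $w\ge3$ under the Strong Exponential Time Hypothesis. Under the same hypothesis, a constant-factor estimate at depth $K$ costs $K^{w/2+O(1)}$. Exact computation is polynomial at width two and NP-hard at width three. We also obtain approximation schemes for all architectures with bounded chordal cliques, and for the true Lipschitz constant on a bounded domain up to a small backward error in the biases.

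## I. Introduction

A Lipschitz bound turns a classification margin into a robustness guarantee, and it lets a learned controller enter a stability proof. For a network $f$, the quantity of interest is the least $L$ such that
$$\|f(x)-f(y)\|\le L\|x-y\|\quad\text{for all }x,y.$$
Computing $L$ is NP-hard [1], [2], so one computes upper bounds. A standard choice is the semidefinite program LipSDP [3].

Xue, Lindemann, Robey, Hassani, Pappas and Alur [4] showed that the matrix inequality in LipSDP splits into a chain of small inequalities whose size depends only on the width. They also proposed a bandwidth parameter $\tau$ for exchanging running time against accuracy. As they later noted, a counterexample of Pauli et al. [5] shows that only $\tau=0$ is sound in general. This leaves open the question that motivated their work: *for a deep network of bounded width, how much accuracy can a given amount of computation buy?*

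We answer this question for all methods that, like LipSDP, use only the weights and the slope range $[0,1]$. The best bound such a method can return is the *pattern constant* $P$ of Section II. Our contributions are the following.

- We give a sound method with a tunable accuracy parameter. At width $w$, it approximates $P$ within $1+\varepsilon$ in time polynomial in the depth, with exponent arbitrarily close to $(w-2)/2$ in $1/\varepsilon$.
- We prove that no algorithm has a smaller exponent, for any $w\ge3$, unless the Strong Exponential Time Hypothesis (SETH) fails. This also determines the optimal exponent of the depth up to an additive constant.
- We extend the method to given biases and to general chordally sparse architectures.

### A. Related Work

The pattern constant appears in [1], [6], [7] and is called the formal global Lipschitz constant in [8]. For one hidden layer and scalar output, Wang, Prakriya and Jha [8] show that LipSDP approximates it within $\sqrt{\pi/2}$. For deep networks, later work accelerates LipSDP [9], [10] or describes all valid incremental quadratic constraints through copositivity [11]. We know of no earlier matching upper and lower bounds at bounded width.

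Parameterized lower bounds for Lipschitz estimation concern shallow networks of unbounded width, with the input dimension as parameter [12], [13]. For narrow networks with given biases, verification is already coNP-complete at width four [14]. That result does not cover $P$, where every neuron chooses its slope independently.

Our algorithms build on known ideas. Propagating approximate convex hulls through matrix products goes back to Protasov's algorithm for the joint spectral radius [15], and Wu and He [16] propagate exact hulls for switched systems. We prune with kernels [17], using a variant of the recursive construction of Arya, da Fonseca and Mount [18]. These ideas give the exponent $(w-1)/2$. The improvement to $(w-2)/2$ uses the rank lost at an inactive neuron.

Our lower bound starts from the Subset Sum theorem of Abboud, Bringmann, Hermelin and Shabtay [19], and splits numbers into digits as in [20]. The new ingredients are a curved encoding of vector sums that wastes no dimension, and a switch that selects between two matrices using one extra neuron.

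## II. Background and Problem Formulation

This section defines the quantity to be estimated and states the tools we use.

### A. Lipschitz Constant Estimation of Neural Networks

We consider networks with $K\ge2$ layers,
$$f(x_1)=W_Kx_K+b_K,\qquad x_{k+1}=\phi(W_kx_k+b_k),\quad 1\le k<K.$$
The activation $\phi$ acts entrywise and has difference quotients in $[0,1]$, as ReLU and tanh do. The *width* $w$ is the largest layer dimension, including input and output. After padding with zeros, every $W_k$ is $w\times w$. Weights are rational numbers of at most $B$ bits.

Let $\mathcal D$ be the set of diagonal $w\times w$ matrices with entries in $\{0,1\}$. The pattern constant is
$$P:=\max_{D_1,\dots,D_{K-1}\in\mathcal D}\|W_KD_{K-1}W_{K-1}\cdots D_1W_1\|. \tag{1}$$
Norms are Euclidean or spectral unless indicated. The following standard observation explains why $P$ is the right target.

**Lemma 1.** *For all biases and all admissible activations, $L\le P$. For ReLU, equality holds for some choice of biases.*

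*Proof.* The difference $f(x)-f(y)$ equals a product as in (1) applied to $x-y$, with diagonal entries in $[0,1]$. The norm of the product is convex in each entry, so it is at most $P$. Conversely, fix a maximizing pattern. Choose the biases layer by layer so that, at input $0$, each preactivation is $1$ or $-1$ as the pattern prescribes. The Jacobian at $0$ then has norm $P$. ∎

An *estimate with loss* $\lambda$ is a number $U$ with $P\le U\le\lambda P$. Every such $U$ is a valid Lipschitz bound.

### B. LipSDP

The sound form of LipSDP returns $L_{\rm SDP}=\sqrt\gamma$. Here $\gamma$ is the infimum of the values for which there are diagonal matrices $\Lambda_k\succeq0$ satisfying
$$\|W_Kx_K\|^2+2\sum_{k<K}x_{k+1}^\top\Lambda_k(W_kx_k-x_{k+1})\le\gamma\|x_1\|^2 \tag{2}$$
for all $x_1,\dots,x_K$. Chordal-LipSDP [4] with $\tau=0$ computes the same value using blocks of size at most $2w$.

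### C. Kernels

For a bounded set $X\subset\mathbb R^d$, put $h_X(u):=\sup_{x\in X}|u^\top x|$. A subset $Y\subseteq X$ *retains a fraction* $\lambda$ of $X$ if $h_Y\ge\lambda h_X$. This relation is preserved by linear maps and by unions, and it implies $\sup_Y\|y\|\ge\lambda\sup_X\|x\|$.

**Lemma 2** (cf. [17], [18]). *Fix $d\ge1$ and $\alpha>0$. Given a finite set $X\subset\mathbb R^d$ and $\eta\in(0,1/2]$, one can find a subset $\operatorname{Ker}(X)$ of size $O(\eta^{-(d-1)/2-\alpha})$ that retains a fraction $1-\eta$ of $X$. This takes $O(|X|\log(1/\eta))$ arithmetic operations and comparisons, and bit lengths grow by at most a constant factor.*

We prove this version in the appendix, so that our upper and lower bounds hold in the same model of computation.

### D. Subset Sum and SETH

SETH states that for every $\beta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\beta)N})$-time algorithm. Subset Sum asks whether some subset of $m$ given integers in $[1,T]$ sums to $T$. We use the following consequence of the main theorem of [19].

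**Lemma 3** ([19]). *Under SETH, there is no $\beta>0$ for which Subset Sum can be solved in time $T^{1-\beta}\operatorname{poly}(m)$.*

## III. Optimal Estimation of the Pattern Constant

Theorem 1 gives the algorithm, Theorem 2 shows that it is optimal, and Theorem 3 describes the dependence on depth. Two extensions follow. All proofs are in the appendix. Implicit multiplicative constants may depend on $w$ and $\alpha$.

**Theorem 1.** *Fix $w\ge2$ and $\alpha>0$. For every $\eta\in(0,1/2]$, an estimate with loss $e^{\eta K}$ can be computed deterministically in*
$$O\Big(\min\big\{K\,\eta^{-(w-1)/2-\alpha},\;K^2\,\eta^{-(w-2)/2-\alpha}\big\}\Big)$$
*arithmetic operations on numbers of $O(KB+\log(1/\eta))$ bits. In particular, for $\varepsilon\in(0,1]$, loss $1+\varepsilon$ is achievable in time*
$$\operatorname{poly}(K,B)\cdot\varepsilon^{-(w-2)/2-\alpha}.$$
*For $w=2$, $P$ can be computed exactly with $O(K^2)$ arithmetic operations and square roots.*

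The per-layer loss $\eta$ thus plays the role intended for $\tau$, and every setting is sound. Our main result is that its cost cannot be improved.

**Theorem 2.** *Fix $w\ge3$, and consider networks of width $w$ with scalar input and output.*

1. *Deciding whether $P$ is at least a given rational number is NP-hard.*
2. *Under SETH, for every $\alpha>0$, no algorithm achieves loss $1+\varepsilon$ in time*
$$\operatorname{poly}(K,B)\cdot\varepsilon^{-(w-2)/2+\alpha}.$$

The theorem applies to all algorithms, whether or not they use convex optimization or work layer by layer. The hard networks have weights bounded by a constant depending only on $w$.

Small losses compound with depth, so even coarse estimates are expensive. For $\sigma\in[0,1)$, let $c(w,\sigma)$ be the infimum of the exponents $c\ge1$ for which loss $\exp(K^\sigma)$ is achievable at width $w$ in time $K^c\operatorname{poly}(B)$. The case $\sigma=0$ is constant-factor approximation.

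**Theorem 3.** *Under SETH, for all $w\ge3$ and $\sigma\in[0,1)$,*
$$(1-\sigma)\frac{w-2}{2}\;\le\;c(w,\sigma)\;\le\;(1-\sigma)\frac{w-2}{2}+3.$$
*The upper bound is unconditional.*

The method can also use the biases. Write $L_\Omega(b)$ for the true Lipschitz constant on a domain $\Omega$ of the ReLU network with biases $b$.

**Theorem 4.** *Fix $w$ and $\alpha>0$. Let $A\ge1$ and $\Omega=[-A,A]^w$. Suppose that $\|W_k\|_{\infty\to\infty}\le A$ for all $k$, and that all preactivations on $\Omega$ lie in $[-A,A]$. Given $\delta,\eta\in(0,1/2]$, one can compute a number $U$ and biases $b'$ with $\|b'-b\|_\infty\le\delta$ such that*
$$L_\Omega(b)\le U\le e^{\eta K}L_\Omega(b').$$
*This takes $O\big(K(A^2/\delta)^{2w}\eta^{-(w-1)/2-\alpha}\big)$ arithmetic operations.*

So $U$ is sound for the given network, and a network with almost the same biases nearly attains it.

Finally, let the neurons form an arbitrary directed acyclic graph. Define $P$ as the largest norm of the linear map obtained by multiplying each hidden neuron by $0$ or $1$. Each edge contributes an entry to the sparsity pattern of LipSDP. The next hypothesis therefore holds whenever that pattern has a chordal extension with bounded cliques.

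**Theorem 5.** *Fix $t$ and the input and output dimensions. If the undirected graph of the network is contained in a chordal graph whose cliques have at most $t$ vertices, then loss $1+\varepsilon$ is achievable in time polynomial in the network size and $1/\varepsilon$.*

## IV. Comparison with LipSDP

We compare the methods analytically, through two questions.

**(Q1)** How much does LipSDP lose on narrow networks?

**(Q2)** Could a sound method with similar scaling remove this loss?

### A. (Q1) Exponential Loss at Width Three

Let $g_1,g_2,g_3\in\mathbb R^2$ be unit vectors with sum zero, and let $G$ be their Gram matrix. Consider the block with weights $\mathbf 1,G,\mathbf 1^\top$, where $\mathbf 1$ is the all-ones vector. Every subset sum of the $g_i$ has norm $0$ or $1$, so the block has $P=1$. A chain of $J$ blocks has $K=2J+1$ and still has $P=1$.

Inequality (2) remains true when each scalar signal is replaced by a vector in $\mathbb R^2$, by summing over the two coordinates. If a neuron receives $u$ and outputs $(u+v)/2$ with $\|v\|=\|u\|$, its multiplier term vanishes.

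Feed a unit vector $e$ into the block, and let the first hidden layer output $(e+g_i)/2$. The second hidden layer receives $\frac34g_i$ and may output $\frac38(g_i+e)$. The block then outputs $\frac98e$. Repeating this along the chain gives
$$L_{\rm SDP}\ge(9/8)^{(K-1)/2}\,P.$$
On every width-three network, Theorem 1 achieves loss $1.01$ with $O(K^{2+\alpha})$ arithmetic operations.

### B. (Q2) Limits of Any Refinement

Suppose that a sound method based on the weights and slopes runs in time $F(w)K^c\operatorname{poly}(B)$, with $c\ge1$ independent of $w$ and $F$ arbitrary. By Theorem 3, under SETH it cannot guarantee loss $\exp(K^\sigma)$ for any $0\le\sigma<1-2c/(w-2)$. Its worst-case loss is thus nearly exponential in the depth once $w$ is large. Better multipliers or more expensive computations inside each clique cannot change this.

### C. Discussion

The exponent in $1/\varepsilon$ is determined exactly, while the exponent in $K$ is determined only up to an additive constant. The lower bounds concern the slope range $[0,1]$, and apart from NP-hardness they depend on SETH. The constants in our algorithms grow rapidly with $w$, and we make no claim about practical speed at the widths tested in [4].

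## V. Conclusions

At bounded width, the best Lipschitz bound obtainable from the weights can be approximated arbitrarily well in time polynomial in the depth. Each neuron of width beyond the second multiplies the cost by essentially $\varepsilon^{-1/2}$, and under SETH this is unavoidable. The exact exponent of the depth remains open.

## References

[1] A. Virmaux and K. Scaman, "Lipschitz regularity of deep neural networks: analysis and efficient estimation," NeurIPS, 2018.

[2] M. Jordan and A. Dimakis, "Exactly computing the local Lipschitz constant of ReLU networks," NeurIPS, 2020.

[3] M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," NeurIPS, 2019.

[4] A. Xue, L. Lindemann, A. Robey, H. Hassani, G. Pappas, and R. Alur, "Chordal sparsity for Lipschitz constant estimation of deep neural networks," arXiv:2204.00846.

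[5] P. Pauli, A. Koch, J. Berberich, P. Kohler, and F. Allgöwer, "Training robust neural networks using Lipschitz bounds," IEEE Control Systems Letters, 2022.

[6] P. Combettes and J.-C. Pesquet, "Lipschitz certificates for layered network structures driven by averaged activation operators," SIAM J. Math. Data Sci., 2020.

[7] F. Latorre, P. Rolland, and V. Cevher, "Lipschitz constant estimation of neural networks via sparse polynomial optimization," ICLR, 2020.

[8] Z. Wang, G. Prakriya, and S. Jha, "A quantitative geometric approach to neural-network smoothness," NeurIPS, 2022.

[9] Y. Xu and S. Sivaranjani, "ECLipsE: Efficient compositional Lipschitz constant estimation for deep neural networks," NeurIPS, 2024.

[10] H. Chen and Z. Ren, "FLIP: Fast and accurate global Lipschitz estimation for large feedforward networks," arXiv:2612.04353.

[11] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "A complete set of quadratic constraints for repeated ReLU and generalizations," arXiv:2407.06888.

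[12] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, "Parameterized hardness of zonotope containment and neural network verification," preprint, 2025.

[13] P. Dewasurendra and S. Jayawardhana, "Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants," arXiv:2608.16150.

[14] O. Bournez, J. Cohen, and A. Wurm, "Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification," arXiv:2611.02840.

[15] V. Protasov, "The joint spectral radius and invariant sets of linear operators," Fundam. Prikl. Mat., 1996.

[16] Z. Wu and Q. He, "Optimal switching sequence for switched linear systems," SIAM J. Control Optim., 2020.

[17] P. Agarwal, S. Har-Peled, and K. Varadarajan, "Approximating extent measures of points," J. ACM, 2004.

[18] S. Arya, G. da Fonseca, and D. Mount, "Near-optimal ε-kernel construction and related problems," SoCG, 2017.

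[19] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," SODA, 2019.

[20] K. Jansen and L. Rohwedder, "On integer programming, discrepancy, and convolution," Math. Oper. Res., 2023.

[21] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[22] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.

## Appendix

### A. Proof of Theorem 1

Let $\mathcal R_1$ be the unit ball, and define
$$\mathcal R_{k,D}:=DW_k\mathcal R_k,\qquad\mathcal R_{k+1}:=\bigcup_{D\in\mathcal D}\mathcal R_{k,D}.$$
Then $P$ is the largest norm in $W_K\mathcal R_K$. Write $W_{k:j}:=W_k\cdots W_j$. Logarithmic factors are absorbed into $\eta^{-\alpha}$ throughout.

**Step 1: discretizing an ellipsoid.** Let $M$ have rank $d\ge1$. Compute an orthogonal basis of its row space, and divide each basis vector by its $\ell_1$ norm. On the boundary of the box spanned by these vectors and their negatives, place a grid whose mesh is a small constant times $\sqrt\eta$. Every direction in the row space is then within angle $\sqrt\eta$ of a grid point.

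By bisection, rescale each grid point to have length in $[1-\eta/2,1]$. The images under $M$ form a set $\mathcal N(M)$ of size $O(\eta^{-(d-1)/2})$. It retains a fraction $(1-\eta/2)\cos\sqrt\eta\ge1-\eta$ of $M\mathcal R_1$. Put $\mathcal N(0):=\{0\}$.

**Step 2: the first algorithm.** Set
$$X_1:=\mathcal N(I),\qquad X_{k+1}:=\operatorname{Ker}\Big(\bigcup_{D\in\mathcal D}DW_kX_k\Big). \tag{3}$$
By induction, $X_k$ retains a fraction $(1-\eta)^k$ of $\mathcal R_k$. Hence $V:=\max_{x\in X_K}\|W_Kx\|$ satisfies
$$(1-\eta)^KP\le V\le P. \tag{4}$$
Lemma 2 with $d=w$ gives the first operation count.

**Step 3: saving one dimension.** Classifying patterns by the last layer $j$ with $D_j\ne I$ gives
$$W_k\mathcal R_k=W_{k:1}\mathcal R_1\;\cup\bigcup_{j<k,\;D'\ne I}W_{k:j+1}\mathcal R_{j,D'}. \tag{5}$$
It therefore suffices to store the sets with $D\neq I$, each of which lies in a coordinate hyperplane. For $k<K$ and $D\ne I$, set
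$$X_{k,D}:=\operatorname{Ker}\Big(\mathcal N(DW_{k:1})\;\cup\bigcup_{j<k,\;D'\ne I}DW_{k:j+1}X_{j,D'}\Big),$$
applying Lemma 2 with $d=w-1$. By (5) and induction, $X_{k,D}$ retains a fraction $(1-\eta)^{k+1}$ of $\mathcal R_{k,D}$.

Compute a lower estimate of $\|W_{K:1}\|$ within a factor $1-\eta$, by bisection with semidefiniteness tests. Let $V$ be the maximum of this estimate and all $\|W_{K:j+1}x\|$ with $x\in X_{j,D}$. Then (4) follows from (5) with $k=K$.

There are $O(K)$ kernel computations, each on $O(K\eta^{-(w-2)/2-\alpha})$ points. This gives the second operation count.

For $w=2$, each stored set lies on a coordinate axis. We keep only its largest squared norm, and (5) becomes an exact recursion with $O(K^2)$ terms.

**Step 4: the output.** Return a rational number $U$ between $V(1-\eta)^{-K}$ and $V(1-\eta)^{-K-1}$. By (4), $P\le U\le e^{4\eta K}P$, so it suffices to run the algorithm with $\eta/4$.

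Every stored point is a product of at most $K$ masked weight matrices applied to a grid point from Step 1. This gives the bit bound. Finally, $\eta=\varepsilon/(2K)$ gives loss $e^{\varepsilon/2}\le1+\varepsilon$. ∎

### B. Proof of Lemma 2

For $d=1$, keep a point of largest absolute value. For $d\ge2$, define
$$\operatorname{wid}_u(X):=\max_{x\in X}u^\top x-\min_{x\in X}u^\top x.$$
We construct $Y\subseteq X$ such that
$$\max_{y\in Y}u^\top y\ge\max_{x\in X}u^\top x-\eta\operatorname{wid}_u(X)\quad\text{for all }u. \tag{6}$$
Since $\operatorname{wid}_u(X)\le2h_X(u)$, the lemma follows from (6) with tolerance $\eta/2$. If $\eta\ge1$ or $|X|=1$, any single point satisfies (6). Otherwise we proceed in three steps.

**Step 1: normalization.** Translate one point of $X$ to the origin, and run Gaussian elimination with complete pivoting on the points. In $O(|X|)$ operations, this gives coordinates on their span in which all points have entries in $[-1,1]$ and the pivot points form a unit triangular matrix. The inverse of this matrix is bounded in terms of $d$. In these coordinates, therefore, $\operatorname{wid}_u(X)\ge c_d>0$ for every unit vector $u$.

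**Step 2: partition.** Fix a small rational constant $\delta$. Round each point, with error at most $\delta/2$, to a fixed finite grid in the cube. Apply Lemma 4 below to the convex hull of the rounded points, padding with zero coordinates if necessary. This partitions $X$ into at most $C_d\delta^{-(d-1)/2}$ parts. The grid has only finitely many subsets, so a partition for each can be stored in advance, and this step takes $O(|X|)$ operations.

Fix a unit vector $u$, and let $X'$ be a part containing a maximizer of $u^\top x$ over $X$. In the notation of Lemma 4, the rounded maximizer has $s_u\le2\delta$. All rounded points of $X'$ thus have $\delta\le s_u\le6\delta$. Undoing the rounding gives
$$\operatorname{wid}_u(X')\le6\delta\le\lambda\operatorname{wid}_u(X),\qquad\lambda:=6\delta/c_d.$$
The resulting inequality between widths is affine invariant, so it holds in the original coordinates.

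**Step 3: recursion.** Apply the construction to each part with tolerance $\eta/\lambda$, and return the union. By Step 2, the union satisfies (6).

The recursion has $\lceil\log(1/\eta)/\log(1/\lambda)\rceil$ levels, each costing $O(|X|)$ operations. The output has size $O(\eta^{-a})$, where
$$a=\frac{\log(C_d\delta^{-(d-1)/2})}{\log(c_d/(6\delta))}\longrightarrow\frac{d-1}{2}\quad\text{as }\delta\to0.$$
Choose $\delta$ so that $\lambda<1$ and $a\le(d-1)/2+\alpha$. Each call normalizes afresh from the original coordinates, so bit lengths grow only by a constant factor. ∎

### C. Statement and Proof of Lemma 4

This lemma plays the role of the Macbeath-region covering in [18].

**Lemma 4.** *Let $d\ge2$ and $0<\delta<1$, and let $Q\subseteq[-1,1]^d$ be compact and convex. For a unit vector $u$, put*
$$s_u(x):=\delta+\max_{q\in Q}u^\top q-u^\top x.$$
*Then $Q$ can be covered by at most $C_d\delta^{-(d-1)/2}$ sets such that $s_u(y)\le3s_u(x)$ for all $u$ whenever $x$ and $y$ lie in the same set.*

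*Proof.* Let $\Omega$ be the open $\delta$-neighborhood of $Q$. By [21, Chapter 2], $\Omega$ has a self-concordant barrier $F$ with parameter $\nu=O(d)$. Write $H=\nabla^2F\succ0$ and $\|v\|_x^2=v^\top H(x)v$, and let $E(x,r)=\{y:\|y-x\|_x<r\}$. We use three standard properties:

- $E(x,1)\subseteq\Omega$.
- For $y\in E(x,r)$ with $r<1$, we have $(1-r)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-r)$.
- $\nabla F(x)^\top(y-x)\le\nu$ for all $y\in\Omega$.

Let $S_t$ be the set of points of $\Omega$ whose distance to the boundary lies in $[t,2t]$. It has volume $O(t)$, and the third property gives $\|\nabla F\|\le\nu/t$ on it. Since $\nabla F$ is injective,
$$\int_{S_t}\det H=\operatorname{vol}\nabla F(S_t)=O(t^{-d}).$$
Cauchy–Schwarz gives $\int_{S_t}\sqrt{\det H}=O(t^{-(d-1)/2})$. Summing over dyadic $t$ yields
$$\int_{\operatorname{dist}(x,\partial\Omega)\ge\delta/2}\sqrt{\det H(x)}\,dx=O(\delta^{-(d-1)/2}). \tag{7}$$

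Each $s_u$ is affine and positive on $E(x,1)$. Hence
$$|s_u(y)-s_u(x)|\le r\,s_u(x)\quad\text{for }y\in E(x,r). \tag{8}$$
The distance from $y\in\Omega$ to the boundary is $\min_us_u(y)$. So for $x\in Q$, the ellipsoid $E(x,1/10)$ lies in the domain of (7). By the second property, it contributes at least a positive constant to that integral.

Consequently, a maximal family of disjoint ellipsoids $E(x_i,1/10)$ with $x_i\in Q$ has $O(\delta^{-(d-1)/2})$ members. For any $x\in Q$, the ellipsoid $E(x,1/10)$ meets one of them. Applying the second property twice gives
$$\|x-x_i\|_{x_i}\le\tfrac1{10}+\tfrac1{10}\big(\tfrac{10}9\big)^2<\tfrac12.$$
The ellipsoids $E(x_i,1/2)$ therefore cover $Q$, and (8) gives the required factor $3$ on each. ∎

### D. Proof of Theorem 2

Put $n:=w-1$ and $r:=w-2$. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, and let $\mu:=\mathbf 1/n$. All implicit constants depend only on $w$. The proof has five steps and uses the switch of Lemma 5.

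**Step 1: splitting into digits.** Take a Subset Sum instance with $m$ items and target $T$. Let $R:=\lfloor T^{1/r}\rfloor+1$, and let $z_i\in\{0,\dots,R-1\}^r$ be the vector of base-$R$ digits of item $i$. A subset $\mathcal S$ solves the instance exactly when
$$\sum_{i\in\mathcal S}z_i=t \tag{9}$$
for some $t\in\{0,\dots,mR\}^r$ with $\sum_jt_jR^{j-1}=T$.

Given $t_1,\dots,t_{j-1}$, the entry $t_j$ is determined modulo $R$. There are thus at most $(m+1)^r$ such vectors $t$, and they can be listed in time $\operatorname{poly}(m,\log T)$. We build one network for each.

**Step 2: a curved encoding.** For $y\in\mathbb R^r$, define
$$g(y):=n\,e^{(y_1+\dots+y_r)/n}-\sum_{j=1}^re^{y_j}.$$
The AM–GM inequality for $1,e^{y_1},\dots,e^{y_r}$ gives $g\le1$. Moreover, $g(0)=1$ and $\nabla g(0)=0$. The Hessian at $0$ has entries $1/n-\delta_{ij}$, so its largest eigenvalue is $r/n-1=-1/n$. Hence, in a fixed neighborhood of $0$,
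$$g(y)\le1-\frac{\|y\|^2}{4n}. \tag{10}$$

Let $q:=(n,-1,\dots,-1)^\top\in\mathbb R^n$ and $S:=I+\mathbf 1(q-\mu)^\top$. Since $q^\top\mathbf 1=\mu^\top\mathbf 1=1$, the matrix $S$ is invertible, $S\mathbf 1=\mathbf 1$, and $\mu^\top S=q^\top$. The matrices
$$G(y):=S\operatorname{diag}\big(e^{(y_1+\dots+y_r)/n},e^{y_1},\dots,e^{y_r}\big)S^{-1}$$
therefore satisfy
$$G(y)G(y')=G(y+y'),\qquad\mu^\top G(y)\mathbf 1=g(y). \tag{11}$$

**Step 3: the network.** Set
$$\kappa:=\frac{\kappa_0}{m^2},\qquad\theta:=\frac{\theta_0\kappa}{R},\qquad\varepsilon:=\frac{\theta^2}{20n}.$$
The rational constant $\theta_0\in(0,1]$ is chosen so that every entry of $G(\theta z_i)-I$ has absolute value at most $\kappa/4$. The rational constant $\kappa_0$ is then chosen sufficiently small.

Let $M^{(i)}$ and $x^{(0)}$ be entrywise $\varepsilon^2$-approximations of $G(\theta z_i)$ and $G(-\theta t)\mathbf 1$, with $O(\log(1/\varepsilon))$ bits. The network multiplies its scalar input by $x^{(0)}$, applies the switches of Lemma 5 for $M^{(1)},\dots,M^{(m)}$ in order, and finally applies $\mu^\top$. Consecutive linear maps are merged.

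This network has width $w$ and depth $mw+1$. Its weights are bounded and have $O(\log(mT)+1)$ bits.

**Step 4: the value of each pattern.** Fix a pattern and feed in the input $1$. Let $x^{(i)}$ be the state after switch $i$. We have $x^{(0)}=\mathbf 1+O(m\kappa)$. By Lemma 5(a), all states are bounded and
$$x^{(i)}=\Delta^{(i)}\mathbf 1+O(m\kappa), \tag{12}$$
where $\Delta^{(i)}$ is the product of the masks applied so far to the first $n$ neurons. There are three cases.

*Case 1: one of the first $n$ neurons is inactive in some layer.* By (12),
$$|\mu^\top x^{(m)}|\le1-\frac1n+O(m\kappa)\le1-\frac1{2n}.$$

In the other two cases, $x^{(i)}=\mathbf 1+O(m\kappa)$ for all $i$, so the output is positive.

*Case 2: the first $n$ neurons are always active, and some switch has a nonconstant control pattern.* By Lemma 5(c), each such switch changes $\mu^\top x$ by at most $-\kappa/(2w)+O(m\kappa^2)$. By Lemma 5(b), any other switch changes it either by $0$ or by
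$$\mu^\top(M^{(i)}-I)x^{(i-1)}=g(\theta z_i)-1+O(m\kappa^2)\le O(m\kappa^2).$$
Also $\mu^\top x^{(0)}\le1+\varepsilon^2$. Summing, and using $m^2\kappa^2=\kappa_0\kappa$, we obtain
$$\mu^\top x^{(m)}\le1-\frac{\kappa}{2w}+O(m^2\kappa^2)\le1-\frac\kappa{4w}.$$

*Case 3: the first $n$ neurons are always active, and every control pattern is constant.* Let $\mathcal S$ be the set of switches whose control neurons are active. Every subset arises in this way. By Lemma 5(b) and (11),
$$\mu^\top x^{(m)}=g\Big(\theta\Big(\sum_{i\in\mathcal S}z_i-t\Big)\Big)+O(m\varepsilon^2),$$
and the error term has absolute value at most $\varepsilon$. If (9) holds, the value of $g$ is $1$. Otherwise its argument has norm between $\theta$ and $O(m\kappa)$, and (10) bounds it by $1-5\varepsilon$.

For small $\kappa_0$, the bounds in Cases 1 and 2 are below $1-4\varepsilon$. Therefore
$$P\ge1-\varepsilon\ \text{ if (9) is solvable},\qquad P\le1-4\varepsilon\ \text{ otherwise}. \tag{13}$$

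**Step 5: complexity.** For $w=3$, there is a single vector $t$, and (13) is a polynomial-time reduction from Subset Sum. Padding extends it to larger widths. This proves part 1.

For part 2, we may assume $\alpha<r/2$. An estimate with loss $1+\varepsilon$ separates the two cases of (13), because $(1+\varepsilon)(1-4\varepsilon)<1-\varepsilon$. Furthermore,
$$1/\varepsilon=O(m^4T^{2/r}). \tag{14}$$
Running the hypothetical algorithm for every $t$ would thus solve Subset Sum in time $\operatorname{poly}(m,\log T)\,T^{1-2\alpha/r}$. This contradicts Lemma 3. ∎

### E. Statement and Proof of Lemma 5

A single neuron can change a linear map only by rank one. The switch reuses one *control* neuron over $w$ layers and penalizes every pattern in which its choices disagree. We write the pattern of layer $j$ as $\operatorname{diag}(\Delta_j,d_j)$, where $\Delta_j$ is $n\times n$ and $d_j\in\{0,1\}$.

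**Lemma 5.** *Let $\kappa>0$ be sufficiently small in terms of $w=n+1$. Let $M\in\mathbb R^{n\times n}$ be such that all entries of $M-I$ have absolute value at most $\kappa/2$. There is a block of $w$ hidden layers of width $w$, mapping $x\in\mathbb R^n$ to $x'\in\mathbb R^n$, with the following properties.*

*(a) For every pattern, $x'=\Delta_w\cdots\Delta_1x+O(\kappa\|x\|)$.*

*(b) Suppose all $\Delta_j=I$. Then $x'=x$ if all $d_j=0$, and $x'=Mx$ if all $d_j=1$.*

*(c) Suppose all $\Delta_j=I$, the $d_j$ are not all equal, and $\|x-\mathbf 1\|\le\rho$ with $\kappa\le\rho\le1$. Then*
$$\mu^\top(x'-x)\le-\frac{\kappa}{2w}+O(\kappa\rho).$$

*The weights are bounded and are computed from $\kappa$ and $M$ with $O(1)$ arithmetic operations.*

*Proof.* Put $E:=(M-I)/\kappa$, and let $e_j$ be the standard basis vectors. For $1\le j\le n$, define
$$\ell_j:=(j+1)e_j,\qquad v_j:=\frac{Ee_j-\mathbf 1}{j+1}.$$
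Also set $\ell_0:=0$, $\ell_w:=\mu$ and $v_w:=n\mathbf 1$. Let
$$M_j:=I+\kappa\sum_{i=1}^jv_i\ell_i^\top,\qquad a_j^\top:=(\ell_j-\ell_{j-1})^\top M_{j-1}^{-1}.$$
Each $M_j=I+O(\kappa)$ is invertible. Moreover, $M_w=M$, because
$$\sum_{i=1}^wv_i\ell_i^\top=(E-\mathbf 1\mathbf 1^\top)+\mathbf 1\mathbf 1^\top=E.$$

Starting from $\xi_0=x$ and $c_0=0$, the block computes
$$c_j=d_j\big(c_{j-1}+a_j^\top\xi_{j-1}\big),\qquad\xi_j=\Delta_j\xi_{j-1}+\kappa v_jc_j \tag{15}$$
for $1\le j\le w$, and returns $x'=\xi_w$.

This is a network of width $w$. Layer $j$ receives $(\xi_{j-1},\,c_{j-1}+a_j^\top\xi_{j-1})$ and emits $(\Delta_j\xi_{j-1},\,c_j)$. The input of the next layer is a fixed linear function of the emitted vector.

For (a), recursion (15) has $w$ steps with bounded coefficients. Hence $c_j=O(\|x\|)$, and the claim follows by unrolling the recursion for $\xi_j$.

For (b), if all $d_j=0$, then all $c_j=0$. If all $d_j=1$, induction gives $c_j=\ell_j^\top x$ and $\xi_j=M_jx$.

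For (c), put $\gamma_j:=\ell_j^\top\mathbf 1$, so that
$$(\gamma_0,\gamma_1,\dots,\gamma_n,\gamma_w)=(0,2,3,\dots,n+1,1).$$
Since $\xi_j=\mathbf 1+O(\rho)$, we have $a_j^\top\xi_{j-1}=\gamma_j-\gamma_{j-1}+O(\rho)$. When $d_j=1$, let $s(j)$ be the last index $s<j$ with $d_s=0$, or $0$ if there is none. Telescoping gives $c_j=\gamma_j-\gamma_{s(j)}+O(\rho)$. Therefore
$$\mu^\top(x'-x)=\kappa\sum_{j:\,d_j=1}(\mu^\top v_j)\big(\gamma_j-\gamma_{s(j)}\big)+O(\kappa\rho).$$
The sum is nonempty, and each term is at most $-1/(2w)$:

- For $j\le n$, we have $\gamma_j-\gamma_{s(j)}\ge1$. The entries of $E$ are at most $1/2$, so $\mu^\top v_j\le-1/(2w)$.
- For $j=w$, the pattern is nonconstant, so $s(w)\ge1$. Hence $\gamma_w-\gamma_{s(w)}\le-1$, while $\mu^\top v_w=n$. ∎

### F. Proof of Theorem 3

For the upper bound, apply Theorem 1 with $\eta=K^{\sigma-1}/2$. Each arithmetic operation costs $(KB)^{1+o(1)}$ bit operations, and $\alpha$ is arbitrary.

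For the lower bound, chain $J$ copies of the network in (13), where $J$ is an integer with
$$J\ge(2mw/\varepsilon)^{1/(1-\sigma)}$$
and at most a constant times this value. Each copy has scalar input and output, so the chain has pattern constant $P^J$. Its depth satisfies $K\le2mwJ$, and hence $K^\sigma\le\varepsilon J$.

The two thresholds $(1-\varepsilon)^J$ and $(1-4\varepsilon)^J$ differ by a factor of at least $e^{3\varepsilon J}$. An estimate with loss $\exp(K^\sigma)$ therefore separates them, with a factor of at least $e^2$ to spare.

By (14), $K\le\operatorname{poly}(m)\,T^{2/(r(1-\sigma))}$. An exponent $c$ with $1\le c<(1-\sigma)r/2$ would thus solve Subset Sum in time $T^{1-\beta}\operatorname{poly}(m)$ for some $\beta>0$, including the time to write down the networks. This contradicts Lemma 3. ∎

### G. Proof of Theorem 4

Divide $[-A,A]^w$ into cubes of side $h:=A/\lceil A^2/\delta\rceil\le\delta/A$. The origin is a grid vertex, so no cube center has a zero coordinate.

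Form a graph with layers $0,\dots,K-1$, each consisting of all cube centers. Let $\psi_1$ be the identity, and let $\psi_k$ be ReLU for $k>1$. Join $z$ in layer $k-1$ to $z'$ in layer $k$ when
$$\|W_k\psi_k(z)+b_k-z'\|_\infty\le\delta.$$
A path $z_0,\dots,z_{K-1}$ determines a pattern through the signs of $z_1,\dots,z_{K-1}$. Let $P'$ be the maximum in (1) over these patterns.

Take any input in $\Omega$, and round it and its preactivations to cube centers, sending zero coordinates to the negative side. This gives a path with the same pattern, since each error is at most $(A+1)h/2\le\delta$. The network is continuous and is affine on each of the finitely many polyhedral regions of constant pattern. Hence $L_\Omega(b)\le P'$.

Conversely, each path is the exact trajectory of $z_0$ under the biases
$$b'_k:=z_k-W_k\psi_k(z_{k-1})\quad(k<K),\qquad b'_K:=b_K.$$
These differ from $b$ by at most $\delta$. No preactivation vanishes and $z_0$ is interior to $\Omega$, so the product along the path is a Jacobian of the perturbed network.

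Now run (3) with one set per vertex, taking the union over incoming edges and using the pattern of that vertex. Record the predecessor of each retained point. This finds a path whose product has norm at least $(1-\eta)^KP'$. Take $b'$ from that path, and define $U$ as in Step 4 of Appendix A. Each layer has $O((A^2/\delta)^{2w})$ edges, which gives the operation count. ∎

### H. Proof of Theorem 5

Use Step 1 of Appendix A to discretize the input and output unit balls. It suffices to approximate $\max|u^\top Jz|$ over the pattern matrices $J$, for polynomially many pairs $(u,z)$.

Add a source joined to the inputs with weights $z$, and a sink joined to the outputs with weights $u$. Then $u^\top Jz$ is a sum over directed source–sink paths. Each path contributes the product of its edge weights and of the pattern values of its hidden neurons.

The original graph has treewidth less than $t$. Compute a nice tree decomposition in which each edge is introduced once [22, Chapter 7], with the source and sink added to every bag. It has polynomially many nodes, say $N$.

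Fix a node and a pattern on the hidden neurons forgotten below it. Define a table indexed by assignments of an in-degree and an out-degree in $\{0,1\}$ to each vertex of the bag. An entry sums over sets of edges introduced below the node that have these degrees on the bag, and degrees $(0,0)$ or $(1,1)$ at each forgotten vertex. Each set contributes the product of its weights and of the pattern values of the forgotten hidden neurons that it touches.

A table has at most $4^{t+2}$ entries. The graph is acyclic, so the root entry with one edge leaving the source and one entering the sink equals $u^\top Jz$.

Introducing a vertex or an edge transforms the table linearly. Forgetting a vertex applies one of at most two linear maps, according to its pattern value. At a join, the table is a bilinear function of the two child tables, whose patterns are chosen independently.

Propagate sets of tables upward, applying Lemma 2 at each node. Under a bilinear map the retained fractions multiply, as one sees by replacing one argument at a time. The root set therefore retains a fraction $(1-\eta)^N$. Taking $\eta$ to be a small constant times $\varepsilon/N$ gives loss $1+\varepsilon$. All sets have polynomial size and all entries have polynomial bit length. ∎
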